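# A Short Proof of the Sensitivity Theorem for Parametric Copositive Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kostyukova proved that a square system of bilinear and linear equations locally determines a continuously differentiable branch of primal and dual optimal solutions of a one-parametric copositive program. Her hypotheses are uniqueness and strict complementarity of the unperturbed solutions, together with two conditions on the minimal zeros of the optimal matrix. We give a short, self-contained proof under the same hypotheses. Near the unperturbed solutions, positive semidefiniteness of certain blocks already implies copositivity and complete positivity. This observation yields both the nonsingularity of the Jacobian and the optimality of the branch, without any theory of non-degeneracy. It also shows that the perturbed optimal solutions are unique for small parameter values.

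**Keywords:** Copositive programming, completely positive matrices, sensitivity analysis, strict complementarity.

**Mathematics Subject Classification:** 90C22, 90C25, 90C31.

## 1. Introduction

In copositive programming (CoP), one minimizes a linear function while requiring a matrix, affine in the variables, to have a non-negative quadratic form on the non-negative orthant. Many hard quadratic and combinatorial problems can be written in this way (see, *e.g.*, [6]). It is natural to ask how the solutions move when the data are perturbed.

For semidefinite programs, strict complementarity and non-degeneracy make the Jacobian of the optimality system nonsingular [1, 2, 3], so the implicit function theorem answers this question. For semi-infinite programs there is a parametric theory with finitely many active indices [9]. Neither covers CoP, where the optimal matrix may be indefinite and may have a continuum of zeros. Kostyukova [11, Theorem 5.1] treated this situation for unique, strictly complementary solutions that satisfy Assumptions 4.1 and 4.2 below.

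Her proof, the only one we know, passes to an auxiliary pair of block semidefinite programs. Uniqueness and strict complementarity are transferred to this pair by means of explicit expansions in minimal zeros and a copositivity criterion from [12]. A theorem from [14] then gives non-degeneracy, and a theorem from [3] gives a nonsingular Jacobian. Finally, Theorem 4.2 of [10] leads back to the copositive problems. Thus semidefiniteness is converted into membership of the original cones twice, by different tools.

We make this conversion once, on whole neighborhoods of the unperturbed matrices and with no complementarity equation imposed (Propositions 4.5 and 4.6). A kernel vector of the Jacobian then gives a segment of optimal solutions of the copositive problems themselves, so it must vanish. The same two propositions show that the implicit function consists of optimal solutions. The auxiliary programs and non-degeneracy are not needed, and a density argument replaces the explicit expansions. Apart from basic linear algebra and calculus, we use only the implicit function theorem and the fact that a convex set and its closure have the same relative interior [15, Theorem 6.3].

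The simplification is one of proof, and several ingredients are known.

- The blocks, the equations and the assumptions are due to Kostyukova [10, 11].
- The positive factorization of the dual blocks, its stability, and the sign property in Step 3 of our main proof appear in [10, Propositions 3.3, 3.5 and A.1]. Positive factors were used earlier to describe the interior of the completely positive cone [4, 7].
- Limiting arguments like that of Proposition 4.6 occur in the proofs of [8, Lemma 4.3] and [10, Theorem 4.1].
- Examining the Jacobian in a common eigenbasis, and deriving regularity from uniqueness, are ideas of Alizadeh, Haeberly and Overton [1, 2].

Everything we use from these sources is proved below.

Section 2 fixes the notation, and Section 3 collects three elementary facts. Section 4 states the assumptions and studies the unperturbed solutions. The theorem is proved in Section 5. Section 6 gives an example, and Section 7 concludes.

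## 2. Notation and problem statement

We mostly keep the notation of [11]. Put $[p]:=\{1,\dots,p\}$, and let $e_k$ be the coordinate vectors. The space $\mathbb S(p)$ of symmetric $p\times p$ matrices carries the inner product $X\bullet U=\operatorname{trace}(XU)$. We write $X\succeq0$ for positive semidefiniteness and $X\succ0$ for positive definiteness. A vector or matrix is called *positive* if all its entries are positive. Let

$$T:=\Big\{t\in\mathbb R^p_+:\sum_k t_k=1\Big\},$$

$$COP(p):=\{X\in\mathbb S(p):t^\top Xt\ge0\ \ \forall t\in T\},\qquad CP(p):=\operatorname{cone}\{tt^\top:t\in T\},$$

where "cone" denotes the convex conic hull. A *zero* of $X\in COP(p)$ is a vector $t\in T$ with $t^\top Xt=0$. It is *minimal* if no zero has support strictly contained in $\operatorname{supp}(t)$.

Let $A_1,\dots,A_n\in\mathbb S(p)$, and let $A_0(\varepsilon)\in\mathbb S(p)$ and $c(\varepsilon)\in\mathbb R^n\setminus\{0\}$ be continuously differentiable near $\varepsilon=0$. We study the problems

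$$\mathbf P(\varepsilon):\quad \min\ c(\varepsilon)^\top x\quad\text{s.t.}\quad \mathcal X(\varepsilon,x):=A_0(\varepsilon)+\sum_{m=1}^n x_mA_m\in COP(p),$$

$$\mathbf D(\varepsilon):\quad \max\ -A_0(\varepsilon)\bullet U\quad\text{s.t.}\quad A_m\bullet U=c_m(\varepsilon)\ \ \forall m\in[n],\quad U\in CP(p).$$

For $\varepsilon=0$ they are denoted by (**P**) and (**D**). Feasible $x$ and $U$ satisfy

$$c(\varepsilon)^\top x+A_0(\varepsilon)\bullet U=\mathcal X(\varepsilon,x)\bullet U\ge0. \tag{1}$$

Hence both are optimal if $\mathcal X(\varepsilon,x)\bullet U=0$.

## 3. Preliminaries

Let $X\in\mathbb S(p)$, and let $t$ minimize $t^\top Xt$ over $T$, with value $\mu$. Then

$$(Xt)_k\ge\mu\ \ \forall k\in[p],\qquad (Xt)_k=\mu\ \ \forall k\in\operatorname{supp}(t). \tag{2}$$

The inequalities follow by differentiating in the directions $e_k-t$, and the equalities then follow from $\sum_k t_k(Xt)_k=\mu$. In particular, (2) holds with $\mu=0$ for every zero of a copositive matrix.

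The next two facts are standard; see [5, Lemmas 2.4 and 2.5] and [8, Corollaries 3.4 and 3.6].

**Proposition 3.1.** *If a copositive matrix $Y$ has a positive zero $u$, then $Yu=0$ and $Y\succeq0$.*

*Proof.* By (2), $Yu=0$. For any vector $v$ and small $\lambda>0$ we have $u+\lambda v\ge0$, so $\lambda^2v^\top Yv=(u+\lambda v)^\top Y(u+\lambda v)\ge0$. □

**Proposition 3.2.** *A copositive matrix $X$ has finitely many minimal zeros, and each zero is a convex combination of them.*

*Proof.* Given a zero $t$, take a minimal zero $\tau$ with $\operatorname{supp}(\tau)\subseteq\operatorname{supp}(t)$, and the largest $\lambda$ with $t':=t-\lambda\tau\ge0$. By (2), $\tau^\top Xt=0$, so $t'^\top Xt'=0$. Since $t'$ has smaller support than $t$, induction gives the second claim. If $t$ is minimal, then $t'=0$ and $t=\tau$. So a minimal zero is determined by its support. □

**Proposition 3.3.** *Let $R$ be a positive $q\times r$ matrix with $r\ge q$. Every $W\succeq0$ sufficiently close to $RR^\top$ equals $\tilde R\tilde R^\top$ for some positive $\tilde R$. In particular, $W\in CP(q)$.*

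*Proof.* Take a polar decomposition $R=(RR^\top)^{1/2}Q$, where $Q$ has orthonormal rows, and put $\tilde R:=W^{1/2}Q$. Then $\tilde R\tilde R^\top=W$. The square root is continuous on positive semidefinite matrices, so $\tilde R$ is close to $R$ and hence positive. □

**Definition 3.4.** A matrix $U^*$ is *strictly complementary* to $X^*\in COP(p)$ if it lies in the relative interior of

$$\mathcal F:=\{U\in CP(p):X^*\bullet U=0\}.$$

## 4. Unperturbed problems: assumptions and local properties

Let $x^*$ and $U^*$ be optimal for (**P**) and (**D**), and let $U^*$ be strictly complementary to $X^*:=\mathcal X(0,x^*)$. Since $c(0)\ne0$, we have $U^*\ne0$, so $X^*$ has zeros.

### 4.1. Assumptions on the minimal zeros

Let $\tau(j)$, $j\in J$, be the minimal zeros of $X^*$, and put $M(j):=\{k:(X^*\tau(j))_k=0\}$. Join distinct $i,j\in J$ by an edge if $\tau(i)^\top X^*\tau(j)=0$. By (2), this means that $\operatorname{supp}(\tau(i))\subseteq M(j)$, so we obtain the graph of [11, 13]. Let $J(s)$, $s\in S$, be its maximal cliques, and put

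$$P_*(s):=\bigcup_{j\in J(s)}\operatorname{supp}(\tau(j)),\qquad p(s):=|P_*(s)|,$$

$$T_0(s):=\operatorname{conv}\{\tau(j):j\in J(s)\},\qquad \mathcal F(s):=\operatorname{cone}\{tt^\top:t\in T_0(s)\}.$$

Choose $J_b(s)\subseteq J(s)$ indexing a basis of $\operatorname{span}\{\tau(j):j\in J(s)\}$. The following assumptions from [11] are in force throughout this section.

**Assumption 4.1.** *$M(j)=P_*(s)$ whenever $s\in S$ and $j\in J(s)$.*

**Assumption 4.2.** *The family of matrices $(\tau(i)+\tau(j))(\tau(i)+\tau(j))^\top$, indexed by $s\in S$ and $i\le j$ in $J_b(s)$, is linearly independent.*

Let $\mathcal A(X,s)$ be the principal submatrix of $X\in\mathbb S(p)$ on $P_*(s)$. For $Z\in\mathbb S(p(s))$, let $\mathcal B(Z,s)\in\mathbb S(p)$ equal $Z$ on $P_*(s)\times P_*(s)$ and zero elsewhere. Denote by $\mathbb D$ the space of block diagonal matrices $W$ with blocks $W(s)\in\mathbb S(p(s))$, $s\in S$, and set

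$$\mathcal A(X):=\operatorname{diag}(\mathcal A(X,s),\ s\in S)\in\mathbb D,\qquad \mathcal B(W):=\sum_{s\in S}\mathcal B(W(s),s)\in\mathbb S(p).$$

Then $\mathcal A(X)\bullet W=X\bullet\mathcal B(W)$. If $W$ has completely positive blocks, then $\mathcal B(W)\in CP(p)$. We put $Y^*:=\mathcal A(X^*)$.

### 4.2. Properties of the optimal solutions

The first two propositions put the assumptions in the form in which we use them.

**Proposition 4.3.**

(a) *For every zero $t$ of $X^*$ there is $s\in S$ such that $\operatorname{supp}(t)\subseteq\{k:(X^*t)_k\le0\}\subseteq P_*(s)$.*

(b) *$T_0(s)$ is the set of zeros of $X^*$ supported in $P_*(s)$.*

(c) *$Y^*(s)\succeq0$, and $\ker Y^*(s)$ contains a positive vector $u(s)$.*

*Proof.* (a) The first inclusion is in (2). Write $t=\sum_j\alpha_j\tau(j)$ as in Proposition 3.2, and choose $j$ and $s$ with $\alpha_j>0$ and $j\in J(s)$. By (2), $X^*t\ge\alpha_jX^*\tau(j)$, and the right-hand side is positive outside $M(j)=P_*(s)$.

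(b) If $t\in T_0(s)$, then $t$ is supported in $P_*(s)$, where $X^*t$ vanishes. So $t$ is a zero. Conversely, a zero supported in $P_*(s)$ is a convex combination of minimal zeros $\tau(i)$ supported there. Each of these satisfies $\tau(i)^\top X^*\tau(j)=0$ for all $j\in J(s)$, so $i\in J(s)$ by maximality of the clique.

(c) Apply Proposition 3.1 to the average of the $\tau(j)$, $j\in J(s)$, restricted to $P_*(s)$. □

**Proposition 4.4.** *Every $U\in\mathcal F$ has exactly one representation*

$$U=\sum_{s\in S}\mathcal U(s),\qquad \mathcal U(s)\in\mathcal F(s). \tag{3}$$

*The matrix with blocks $\mathcal A(\mathcal U(s),s)$ is the only $W\in\mathbb D$ that has completely positive blocks and satisfies $\mathcal B(W)=U$.*

*Proof.* In any expression $U=\sum_i\alpha_it(i)t(i)^\top$ with $\alpha_i>0$ and $t(i)\in T$, all $t(i)$ are zeros of $X^*$. By Proposition 4.3(a),(b), this gives a representation (3). By Proposition 4.3(b), it also shows that $\mathcal B(W(s),s)\in\mathcal F(s)$ whenever $W$ has completely positive blocks and $\mathcal B(W)=U$.

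It remains to see that (3) is unique. Each $t\in T_0(s)$ is a linear combination of the $\tau(j)$, $j\in J_b(s)$. By polarization, $\mathcal F(s)$ therefore lies in the span of the matrices with index $s$ in Assumption 4.2. By that assumption, the sum of these spans is direct. □

Let $W^*\in\mathbb D$ be the matrix that Proposition 4.4 assigns to $U^*$. The blocks $Y^*(s)$ and $W^*(s)$ are exactly those of [11, (21)]. We now prove the two local statements on which the theorem rests.

**Proposition 4.5.** *We have*

$$Y^*\succeq0,\qquad W^*\succeq0,\qquad Y^*W^*=0,\qquad Y^*+W^*\succ0. \tag{4}$$

*If $W\in\mathbb D$ is sufficiently close to $W^*$ and $W\succeq0$, then each block of $W$ has the form $RR^\top$ with $R$ positive. In particular, $\mathcal B(W)\in CP(p)$.*

*Proof.* Call a matrix *$s$-admissible* if it is positive, has at least $p(s)$ columns, and has range $\ker Y^*(s)$. By Proposition 4.3(c), the positive vectors of this kernel form a non-empty relatively open subset of it, so they span it. Hence an $s$-admissible matrix $R_0(s)$ exists. Consider

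$$\mathcal G:=\Big\{\sum_{s\in S}\mathcal B\big(R(s)R(s)^\top,s\big):\ R(s)\text{ is $s$-admissible for each }s\Big\}\subseteq\mathcal F.$$

This set is convex: if $R$ and $R'$ are $s$-admissible and $0<\theta<1$, then so is the concatenation $[\sqrt\theta R,\ \sqrt{1-\theta}R']$.

It is also dense in $\mathcal F$. Indeed, by (3), every element of $\mathcal F$ has the displayed form with non-negative matrices $R(s)$ whose columns lie in $\ker Y^*(s)$. Add $\delta u(s)$ to each column of $R(s)$ and append the columns of $\delta R_0(s)$. This gives an $s$-admissible matrix for every $\delta>0$. Now let $\delta\to0$.

Thus the convex sets $\mathcal G$ and $\mathcal F$ have the same closure, and so the same relative interior. Strict complementarity gives $U^*\in\mathcal G$. By Proposition 4.4, $W^*(s)=R(s)R(s)^\top$ with $R(s)$ $s$-admissible. Hence $W^*\succeq0$ and $\operatorname{range}W^*=\ker Y^*$. Together with $Y^*\succeq0$, this yields (4). The remaining claim is Proposition 3.3. □

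**Proposition 4.6.** *Let $X\in\mathbb S(p)$ be sufficiently close to $X^*$. If $\min_{t\in T}t^\top Xt\le0$, then every minimizer is supported in some $P_*(s)$. Consequently, $\mathcal A(X)\succeq0$ implies $X\in COP(p)$.*

*Proof.* If the first claim fails, there are $X_l\to X^*$ and corresponding minimizers $t_l$ with non-positive values whose supports lie in no $P_*(s)$. Passing to a subsequence, we may assume that all $t_l$ have the same support $I$ and that $t_l\to t\in T$. Then $t^\top X^*t\le0$, so $t$ is a zero of $X^*$. By (2), $(X_lt_l)_k\le0$ for $k\in I$, and hence $(X^*t)_k\le0$ for $k\in I$. Proposition 4.3(a) now gives $I\subseteq P_*(s)$ for some $s$, a contradiction.

If $\mathcal A(X)\succeq0$, then $t^\top Xt\ge0$ for every $t$ supported in some $P_*(s)$. So the minimum cannot be negative. □

## 5. Perturbed problems

Put $B_m(s):=\mathcal A(A_m,s)$. The following is Theorem 5.1 of [11].

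**Theorem 5.1.** *Suppose that* (**P**) *and* (**D**) *have unique optimal solutions $x^*$ and $U^*$, that $U^*$ is strictly complementary to $X^*=\mathcal X(0,x^*)$, and that Assumptions 4.1 and 4.2 hold. Then, for some $\varepsilon_0>0$, exactly one family of continuously differentiable functions $x(\varepsilon)\in\mathbb R^n$ and $\mathcal Y(\varepsilon,s),\mathcal W(\varepsilon,s)\in\mathbb S(p(s))$, $s\in S$, on $[-\varepsilon_0,\varepsilon_0]$ satisfies*

$$\begin{aligned}
&\mathcal Y(\varepsilon,s)=\mathcal A(\mathcal X(\varepsilon,x(\varepsilon)),s), && s\in S,\\
&\mathcal Y(\varepsilon,s)\mathcal W(\varepsilon,s)+\mathcal W(\varepsilon,s)\mathcal Y(\varepsilon,s)=0, && s\in S,\\
&\sum_{s\in S}B_m(s)\bullet\mathcal W(\varepsilon,s)=c_m(\varepsilon), && m\in[n],
\end{aligned} \tag{5}$$

$$x(0)=x^*,\qquad \mathcal Y(0,s)=Y^*(s),\qquad \mathcal W(0,s)=W^*(s),\qquad s\in S. \tag{6}$$

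*For $|\varepsilon|\le\varepsilon_0$, the vector $x(\varepsilon)$ is optimal for $\mathbf P(\varepsilon)$, and $U(\varepsilon):=\sum_{s\in S}\mathcal B(\mathcal W(\varepsilon,s),s)$ is optimal for $\mathbf D(\varepsilon)$.*

*Proof.* Eliminating $\mathcal Y$, we write (5) as $\Phi(\varepsilon,x,W)=0$, where $(x,W)\in\mathbb R^n\times\mathbb D$ and

$$\Phi(\varepsilon,x,W):=\Big(\big(\mathcal A(A_m)\bullet W-c_m(\varepsilon)\big)_{m\in[n]},\ YW+WY\Big)\in\mathbb R^n\times\mathbb D,\qquad Y:=\mathcal A(\mathcal X(\varepsilon,x)).$$

By (4) and $\mathcal B(W^*)=U^*$, we have $\Phi(0,x^*,W^*)=0$.

*Step 1: the Jacobian of $\Phi$ in $(x,W)$ is nonsingular at this point.* Let $(h,V)$ lie in its kernel, and put $H:=\sum_mh_m\mathcal A(A_m)$. Then

$$\mathcal A(A_m)\bullet V=0\ \ \forall m\in[n],\qquad Y^*V+VY^*+HW^*+W^*H=0. \tag{7}$$

The first group of equations gives $H\bullet V=0$. By (4), in a suitable orthonormal basis $Y^*=\operatorname{diag}(y_i)$ and $W^*=\operatorname{diag}(w_i)$, where for each $i$ one of $y_i,w_i$ is positive and the other is zero. In this basis the last equation of (7) reads

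$$(y_i+y_j)V_{ij}+(w_i+w_j)H_{ij}=0\qquad\forall i,j. \tag{8}$$

The two coefficients are non-negative and not both zero, so $H_{ij}V_{ij}\le0$. These products sum to $H\bullet V=0$, so they all vanish. Thus one term in (8) is zero, and hence both are. It follows that

$$H_{ij}=0\ \text{ unless }y_i,y_j>0,\qquad V_{ij}=0\ \text{ unless }w_i,w_j>0.$$

Therefore, for small $\lambda>0$,

$$Y^*+\lambda H\succeq0,\qquad W^*+\lambda V\succeq0,\qquad (Y^*+\lambda H)\bullet(W^*+\lambda V)=0.$$

Since $Y^*+\lambda H=\mathcal A(\mathcal X(0,x^*+\lambda h))$, Proposition 4.6 shows that $x^*+\lambda h$ is feasible for (**P**). By Proposition 4.5, $W^*+\lambda V$ has completely positive blocks, and by (7), $\mathcal B(W^*+\lambda V)$ is feasible for (**D**). By (1), both are optimal. Uniqueness of the optimal solutions gives $h=0$ and $\mathcal B(W^*+\lambda V)=U^*$. Proposition 4.4 then gives $V=0$.

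*Step 2: existence and uniqueness of the branch.* The implicit function theorem provides a continuously differentiable solution $(x(\varepsilon),W(\varepsilon))$, $|\varepsilon|\le\varepsilon_0$, of $\Phi=0$ with value $(x^*,W^*)$ at $0$. Put $X(\varepsilon):=\mathcal X(\varepsilon,x(\varepsilon))$ and $Y(\varepsilon):=\mathcal A(X(\varepsilon))$. Then $x(\varepsilon)$ and the blocks of $Y(\varepsilon)$ and $W(\varepsilon)$ satisfy (5) and (6).

Decrease $\varepsilon_0$ so that along the whole branch the Jacobian is nonsingular, $Y(\varepsilon)+W(\varepsilon)\succ0$, and $W(\varepsilon)$ and $X(\varepsilon)$ lie in the neighborhoods of Propositions 4.5 and 4.6. Any continuous solution of (5), (6) agrees with this branch on a closed set containing $0$. By the local uniqueness in the implicit function theorem, this set is also open in $[-\varepsilon_0,\varepsilon_0]$. So it is the whole interval.

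*Step 3: optimality.* Fix $\varepsilon$, and write $Y=Y(\varepsilon)$ and $W=W(\varepsilon)$. Let $v$ be a unit eigenvector of $Y$ with eigenvalue $\mu\ne0$. Then

$$0=v^\top(YW+WY)v=2\mu\,v^\top Wv,\qquad\text{so}\qquad \mu=v^\top(Y+W)v>0.$$

Thus $Y\succeq0$, and by symmetry $W\succeq0$. Propositions 4.6 and 4.5 give $X(\varepsilon)\in COP(p)$ and $U(\varepsilon)=\mathcal B(W)\in CP(p)$. The equation $\Phi=0$ gives $A_m\bullet U(\varepsilon)=c_m(\varepsilon)$ for all $m$ and, on taking the trace, $X(\varepsilon)\bullet U(\varepsilon)=Y\bullet W=0$. By (1), $x(\varepsilon)$ and $U(\varepsilon)$ are optimal. □

### 5.1. Uniqueness of the perturbed solutions

The following supplement is not needed for the theorem. Its proof is close in spirit to that of [10, Theorem 4.1].

**Corollary 5.2.** *Under the hypotheses of Theorem 5.1, with $\varepsilon_0$ chosen as in Step 2, $x(\varepsilon)$ and $U(\varepsilon)$ are the only optimal solutions of $\mathbf P(\varepsilon)$ and $\mathbf D(\varepsilon)$ for $|\varepsilon|\le\varepsilon_0$.*

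*Proof.* Let $x'$ be optimal, and put $Y':=\mathcal A(\mathcal X(\varepsilon,x'))$. By (1), $Y'\bullet W(\varepsilon)=0$. The blocks of $Y'$ are copositive, and those of $W(\varepsilon)$ have positive factors. Proposition 3.1, applied to the normalized columns of these factors, gives $Y'W(\varepsilon)=0$. Hence $\Phi(\varepsilon,x',W(\varepsilon))=0$.

Let $U'$ be optimal. By (1), it is a non-negative combination of matrices $tt^\top$ with $t$ a zero of $X(\varepsilon)$. By Proposition 4.6, $U'=\mathcal B(W')$ for some $W'\succeq0$ in $\mathbb D$. Since $Y(\varepsilon)\succeq0$ and $Y(\varepsilon)\bullet W'=0$, we get $Y(\varepsilon)W'=0$. Hence $\Phi(\varepsilon,x(\varepsilon),W')=0$.

The map $\Phi$ is affine in $x$ and in $W$ separately. So $(x'-x(\varepsilon),0)$ and $(0,W'-W(\varepsilon))$ lie in the kernel of its Jacobian at $(\varepsilon,x(\varepsilon),W(\varepsilon))$, and both vanish. □

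## 6. Example

This example has overlapping blocks and a continuum of zeros, and its branch is explicit. Let $p=n=4$, $A_m=e_me_m^\top$, $c=(2,2,7,1)^\top$, $\rho:=1+\varepsilon>0$, and

$$A_0(\varepsilon)=\begin{pmatrix}0&\rho&-1&2\\ \rho&0&-1&2\\ -1&-1&0&-1\\ 2&2&-1&0\end{pmatrix}.$$

Put $v_1=e_1+\rho e_3$, $v_2=e_2+\rho e_3$, $v_3=e_4+\rho e_3$, $v_4=v_1+v_2$ and $\gamma=(7\rho^{-2}-5)/2$. Define

$$x(\varepsilon)=(\rho,\rho,\rho^{-1},\rho)^\top,\qquad U(\varepsilon)=(2-\gamma)(v_1v_1^\top+v_2v_2^\top)+v_3v_3^\top+\gamma v_4v_4^\top.$$

The diagonal of $U(\varepsilon)$ is $c$, and the form

$$t^\top\mathcal X(\varepsilon,x(\varepsilon))t=\rho^{-1}\big(\rho(t_1+t_2+t_4)-t_3\big)^2+2(2-\rho)(t_1+t_2)t_4$$

vanishes at every $v_i$. By (1), the pair is optimal when $0\le\gamma\le2$, that is, when $7/9\le\rho^2\le7/5$.

At $\varepsilon=0$ the minimal zeros are $v_1/2$, $v_2/2$ and $v_3/2$. We have $X^*v_1=X^*v_2=e_4$ and $X^*v_3=e_1+e_2$. So Assumption 4.1 holds with $P_*(1)=\{1,2,3\}$ and $P_*(2)=\{3,4\}$.

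The four matrices $v_iv_i^\top$ have linearly independent diagonals, which gives Assumption 4.2. They form a basis of $\operatorname{span}\mathcal F$ and have positive coefficients in $U(0)$, which gives strict complementarity. Independence of the diagonals also gives uniqueness of both solutions: a dual solution lies in $\mathcal F$ and has diagonal $c$, and a primal solution $x$ satisfies $v_i^\top\operatorname{diag}(x-x(0))v_i=0$ for all $i$. Thus Theorem 5.1 applies.

For $\rho^2$ slightly larger than $7/5$, the corresponding blocks still solve (5) and are still positive semidefinite. However, $U_{12}(\varepsilon)=\gamma<0$, so $U(\varepsilon)\notin CP(4)$. The restriction to a neighborhood in Proposition 4.5 is therefore necessary.

## 7. Conclusion

Under strict complementarity and Assumptions 4.1 and 4.2, block semidefiniteness is locally sufficient for membership in the copositive and completely positive cones. When the unperturbed solutions are also unique, this fact and the entrywise identity (8) reduce Kostyukova's theorem to the implicit function theorem. The same facts show that the optimal solutions remain unique under small perturbations.
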